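# TRUST TAKES TIME: THE LEADING-ORDER COST OF ACQUIRING AND VALIDATING REUSED EVIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evidence carried over from earlier decisions had to be bought, and the change model that carries it may be wrong. The optimality theorem for Decision-Aware Reuse and Probing (DARP) excludes both costs. We determine them to leading order for a stream of $T$ decisions, in finite models with known observation laws, pairwise distinguishable states, and changes only between decisions. Let $\delta\to0$ be the target error, and let costs be measured under a stationary Markov chain with transition probabilities $\delta^{w(h,j)+o(1)}$. Take $T=\delta^{-\tau+o(1)}$ with $0<\tau\le1$. If the chain is trusted, the optimal mean cost per decision is $(\mathcal V(w)+o(1))\log(1/\delta)$, where $\mathcal V$ is a limit of linear programs over state paths. If the expected number of errors must be at most $\delta T$ on *every* state sequence, the coefficient is exactly $\mathcal V(\min\{w,\tau\})$. The lower bound holds for policies that know the chain. One policy attains it without knowing the chain or being told its errors. When $w$ satisfies the triangle inequality, $\mathcal V$ reduces to DARP's single-episode program. In general that program can lose an arbitrarily large factor, and comparing $\mathcal V$ with a threshold is undecidable.

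## 1 INTRODUCTION

A controller that trusts an old calibration skips the measurements most likely to show that the calibration has expired. If its change model is right, skipping them saves time. If the model is wrong, the same mistake can recur unnoticed.

Anonymous (2027) quantifies the saving for one diagnostic episode. Put $L=\log(1/\delta)$, and suppose that a valid retained posterior gives each state $j$ mass $\delta^{\kappa(j)+o(1)}$. The optimal additional cost at a state $h$ of nonvanishing mass is then $LV_h(\kappa)+o(L)$, for a small linear program $V_h$. The exponents $\kappa$ are an input. That paper explicitly excludes the cost of producing them and of checking that they are valid. Its own benchmark shows why this matters: an overconfident retained belief yields 21.81% error at a nominal 5% threshold.

We ask how much of the saving survives when every measurement is charged and correctness may not depend on the change model. Under the assumptions of Section 3, there are three answers.

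1. **A lifetime of $T$ decisions can justify $\log T$ nats of retained evidence.** Correctness on every sequence has the same leading cost as truncating all transition exponents at $\log T/L$ (Theorems 1 and 2). Once $T\ge1/\delta$, the change model need be neither known nor trusted. At shorter polynomial lifetimes, distrust can multiply the cost by any factor.
2. **The single-episode program remains exact under a triangle inequality.** In DARP's four-state example, this determines the free parameter $\kappa$ (Theorem 3). Without the inequality, the optimum may spend its whole leading budget on a test that the program never selects (Proposition 2).
3. **No effectively constructed finite linear program gives the lifetime coefficient in general** (Theorem 4). This holds for one fixed chain whose states two episodes apart are independent.

## 2 RELATED WORK

Controlled sensing gives leading costs for one decision (Chernoff, 1959; Naghshvar and Javidi, 2013; Nitinawarat and Veeravalli, 2013). Anonymous (2027), the closest work, adds a transported prior. We use that paper's episode model and pilot–allocate–verify pattern, together with the standard change-of-measure inequality (Kaufmann et al., 2016). Krishnamurthy (2012) studies costly observation of a known chain before one terminal decision. Gafni et al. (2026) study data reuse for regret under recurring changes.

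Averaging error over an arbitrary sequence is Robbins's (1951) compound formulation. Karunamuni (1988) treats empirical Bayes testing with sequential components. Optimizing under a prior while limiting worst-case risk goes back to Hodges and Lehmann (1952). Our fallback to full measurement borrows from continuous inspection (Dodge, 1943), especially the guarantees of Wald and Wolfowitz (1945) for processes not in statistical control. Inspection there reveals an item exactly. Here measurements are noisy, and evidence about one state affects later decisions.

Reductions from probabilistic automata prove undecidability for selective monitoring (Grigore and Kiefer, 2018) and for ergodic blind games (Chatterjee et al., 2024). We reduce from the same problem. In our construction, the automaton's state distribution is encoded by the optimal measurement allocation.

## 3 MODEL: EPISODES, CHANGE, AND TWO GUARANTEES

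Let $\mathcal H$ be a finite state set. We fix the task context and write $a(h)$ for the correct action. Each protocol $\sigma$ in a finite library $\Sigma$ has cost $c_\sigma>0$ and known outcome laws $P_h^\sigma$ with common finite support. Outcomes are independent given the states and the chosen protocols. Put
$$D(h,j)=\big(D_{\rm KL}(P_h^\sigma\|P_j^\sigma)\big)_{\sigma\in\Sigma}.$$
We assume **separation**: $D(h,j)\ne0$ for $h\ne j$. Fix an integer $\rho$ such that every positive entry of every $\rho D(h,j)$ is at least one, and set $R=\rho\sum_\sigma c_\sigma$. The single-episode program of Anonymous (2027) is
$$V_h(\kappa)=\min_{x\ge0}\{c\cdot x:\ x\cdot D(h,j)\ge1-\kappa(j)\text{ whenever }a(j)\ne a(h)\}.\tag{1}$$

**Every measurement is charged.** There are $T$ episodes, and the state is constant within each. A policy selects protocols using its entire past and private randomness. It ends each episode almost surely and outputs an action. It receives no other feedback.

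We take $\delta\le1/e$ and let $\delta\to0$, with $T=T_\delta\to\infty$ and
$$\min\{1,\log T/L\}\to\tau\in[0,1].$$

**Change models.** A *change model* is a family of stationary Markov chains, unaffected by the policy. Their kernels $Q_\delta$ and marginals $\mu_\delta$ satisfy
$$Q_\delta\to Q,\qquad \mu_\delta\to\mu,\qquad -\log Q_\delta(h,j)/L\to w(h,j)\in[0,\infty].$$
A fixed chain is the case in which $w=0$ on possible transitions and $w=\infty$ elsewhere. Write $\bar C$ for the expected total cost under the chain, divided by $T$.

**Trusted and untrusted transport.** A policy is *Bayes-correct* if its expected number of errors under the chain is at most $\delta T$. This includes every policy meeting DARP's conditional guarantee in each episode. A policy is *safe* if the same bound holds for every deterministic sequence in $\mathcal H^T$. Safety implies Bayes-correctness for every chain.

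## 4 WHAT DOES REUSE COST OVER A LIFETIME?

Call a path $h_{0:s}$ *typical* if $p(h_{0:s})=\mu(h_0)\prod_{i=1}^sQ(h_{i-1},h_i)>0$. An *$n$-plan* assigns an allocation $x(h_{0:s})\in\mathbb R_+^\Sigma$ to each typical path with $1\le s\le n$.

Let $v:\mathcal H^2\to[0,\infty]$ vanish wherever $Q>0$. Both $w$ and $w\wedge\tau=\min\{w,\tau\}$ have this property. A plan is *$v$-feasible* if
$$\sum_{s=1}^t\big[v(j_{s-1},j_s)+x(h_{0:s})\cdot D(h_s,j_s)\big]\ge1\tag{2}$$
for every $1\le t\le n$, every typical $h_{0:t}$, and every path $j_{0:t}$ with $j_0=h_0$ and $a(j_t)\ne a(h_t)$. Thus each rival history must be excluded by its improbability, by measurements along it, or by both. Define
$$U_n(v)=\min_{x\ v\text{-feasible}}\ \sum_{s=1}^n\sum_{h_{0:s}}p(h_{0:s})\,c\cdot x(h_{0:s}).$$

Separation makes $x\equiv\rho\mathbf 1$ feasible. Capping coordinates at $\rho$ preserves feasibility, since a capped coordinate contributes either zero or at least one to (2).

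**Proposition 1 (Lifetime coefficient).** *The limit $\mathcal V(v)=\lim_nU_n(v)/n$ exists, and for every $n\ge1$,*
$$\frac{U_n(v)}n\le\mathcal V(v)\le\frac{U_n(v)+R}{n+1}.$$

A transition of weight at least one makes (2) automatic, so $\mathcal V(w\wedge1)=\mathcal V(w)$.

### 4.1 A lifetime lower bound

**Theorem 1 (Acquisition and validation cost).** *Under the assumptions of Section 3, the following hold for every change model, even if the policy knows it.*

*(a) Bayes-correct policies satisfy $\liminf\bar C/L\ge\mathcal V(w)$.*

*(b) Safe policies satisfy $\liminf\bar C/L\ge\mathcal V(w\wedge\tau)$.*

For (b), one unannounced change may consume the entire error allowance $\delta T$, but no more. Fresh measurements must therefore supply $(1-\tau-o(1))L$ nats against each action-changing state. The next theorem shows that safety imposes no further leading cost.

### 4.2 Achievability without a change model

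**Theorem 2 (Matching policies).** *Assume in addition that $\tau>0$.*

*(a) For each change model, some Bayes-correct policy has $\bar C/L\to\mathcal V(w)$.*

*(b) There is a safe policy, depending only on $\delta$, $T$, the action map and the protocol library, such that $\bar C/L\to\mathcal V(w\wedge\tau)$ for every change model. Its error bound also holds if each state is chosen after seeing all earlier episodes.*

At $\tau=1$, this one policy matches the best Bayes-correct policy designed for the true chain. Section 5 describes it. Appendix A proves Proposition 1 and both theorems.

### 4.3 When one episode suffices, and when it does not

The example of Anonymous (2027) has $h=(g,r)\in\{0,1\}^2$ and $a=g$. Binary-symmetric tests of $g\oplus r$, $r$ and $g$ cost $1$, $M>0$ and $K\ge1$. Each has divergence $d$ between opposite bits.

**Theorem 3 (Closed form).** *If $w(h,j)\le w(h,i)+w(i,j)$ for all $h,i,j$, then*
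$$\mathcal V(w\wedge\tau)=\sum_h\mu(h)\,V_h\big(w(h,\cdot)\wedge\tau\big).$$
*In the four-state example, let $g$ and $r$ be redrawn uniformly and independently between episodes, with probabilities $\delta^\beta$ and $\delta^\alpha$ respectively, where $\alpha,\beta\ge0$. Then*
$$d\,\mathcal V(w\wedge\tau)=1-\min\{\beta,\tau\}+\big(1-\min\{\alpha+\beta,\tau\}\big)\min\{M,K-1\}.\tag{3}$$

With a fresh goal in each episode ($\beta=0$), this is DARP's reuse formula at $\kappa=\min\{\alpha,\tau\}$. Sustainable retained evidence is limited by both the recording hazard and the lifetime. At that paper's costs $(1,4,8)$, the normalized coefficient is $5-4\min\{\alpha,\tau\}$. A safe policy obtains the full fivefold saving exactly when $\alpha\ge1$ and $\tau=1$.

The triangle inequality can fail when a harmful change has a harmless precursor.

**Proposition 2 (An action-irrelevant test can be optimal).** *For every $M>1$ there is a three-state model with two binary-symmetric tests such that*
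$$d\,\mathcal V(w\wedge\tau)=M(1-\tau)+[\tau-\tfrac12]_+.$$
*At its only typical state, program (1) allocates nothing to the first test, for any $\kappa$. Every Bayes-correct policy that uses this test $o(L)$ times per episode on average has $\liminf\bar C/L\ge M\mathcal V(w)$.*

For each $\tau<1$, this example also makes $\mathcal V(w\wedge\tau)/\mathcal V(w)$ arbitrarily large. Appendix B proves both results.

### 4.4 No finite program in general

A *bit protocol* reads a list of binary functions of the state, each through an independent binary-symmetric channel with noise $1/3$. Its divergences are integer multiples of $d=\frac13\log2$. With rational costs and rational $\kappa$, the quantity $dV_h(\kappa)$ is therefore the value of a rational linear program.

**Theorem 4 (Undecidability).** *There are a fixed finite state set, action map and $\delta$-independent stationary chain with the following property. For every fixed rational $\tau\in(0,1]$, it is undecidable, given eight unit-cost bit protocols satisfying separation and a rational $\lambda$, whether $d\,\mathcal V(w\wedge\tau)\le\lambda$. States two episodes apart in this chain are independent.*

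Consequently, no algorithm turns these instances into finite rational linear programs with value $d\mathcal V$. Proposition 1 still permits approximation to any accuracy. The proof is in Appendix C.

## 5 REUSE UNDER AUDIT QUOTAS

One might try to validate transport by estimating the kernel. However, cheaply measured states may be misread far more often than a rare transition occurs, and a past state cannot be measured again. We instead count how often the current state is $j$ after the policy *has accepted* a label history $z$. Those labels may be wrong. This frequency nevertheless controls the policy's errors, and checking it requires measuring only the present.

**Three measurements.** Each uses fresh outcomes. By the Bhattacharyya bound and separation, maximum likelihood after $k$ cycles through $\Sigma$ errs with probability at most $|\mathcal H|e^{-\gamma k}$, for some $\gamma>0$.

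- A *pilot* is this estimate with $k=\lceil\sqrt L\rceil$.
- An *audit* is this estimate with $k=\lceil(2L+\log|\mathcal H|)/\gamma\rceil$. It errs with probability at most $\delta^2$.
- A *check* of $h$, with allocation $y\in[0,\rho]^\Sigma$ and slack $\eta$, runs each $\sigma$ exactly $\lceil L(y_\sigma+3\eta\rho)\rceil$ times. It passes if the log likelihood ratio of $h$ to every $j\ne h$ is at least $L(y\cdot D(h,j)+2\eta)$.

**Routines.** A routine consists of an integer $n\ge1$, a rational $\eta\in(0,1)$, and rational allocations $x(h_{0:s})\in[0,\rho]^\Sigma$ for all paths with $1\le s\le n$. There are countably many routines. For a label history $z=h_{0:s-1}$, define the *credit*
$$\kappa(z,j)=\max_{h:\,a(h)\ne a(j)}[1-x(zh)\cdot D(h,j)]_+,\tag{4}$$
with an empty maximum equal to zero. This is the evidence against $j$ that the routine may omit.

A routine runs for an epoch of $\ell$ episodes, divided into blocks of length $n+1$. Each pair with $\kappa(z,j)>0$ has a counter $N(z,j)$, initially zero, and a quota
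$$b(z,j)=\lfloor\ell\,\delta^{\kappa(z,j)-\eta}\rfloor.$$
Every audit is followed by the action of the state it returns. Within each block:

1. Audit the first episode, and let $z$ be the returned state.
2. In each later episode, if the block is closed or some counter is at its quota, audit without counting.
3. Otherwise run a pilot, obtaining $h$. If $\kappa(z,h)=0$, check $h$ with allocation $x(zh)$. If the check passes, output $a(h)$ and replace $z$ by $zh$.
4. If $\kappa(z,h)>0$ or the check fails, audit, obtaining $j$. Increment $N(z,j)$ if it exists, and close the block.

Every episode costs at most $BL$, for a constant $B$ that does not depend on the routine. Let $Z$ be the number of pairs $(z,j)$. The routine is *admissible at $\delta$* if
$$|\mathcal H|e^{-\gamma\sqrt L}+\delta^2\le\tfrac12,\qquad \delta+\delta^{2\eta}+2Z\delta^\eta\le1.\tag{5}$$

**Choosing a routine.** Fix an enumeration of the routines. Divide the lifetime into $\lceil L\rceil$ epochs of length $\ell=\lfloor T/\lceil L\rceil\rfloor$, and audit any remaining episodes. Run the bandit algorithm Exp3 across epochs, with loss equal to epoch cost divided by $BL\ell$. Its arms are "always audit" and the admissible routines among the first $\lfloor\sqrt L\rfloor$. If $\ell=0$, every episode is audited.

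## 6 DISCUSSION AND LIMITATIONS

Safety bounds the expected number of errors over the lifetime. It does not certify each command. Cost optimality is asymptotic for each change model, and we claim no uniform rate. Enumerating routines proves attainability but is not computationally efficient.

Separation is a real restriction. Within one episode, indistinguishable states can be merged, but across episodes merging may destroy the Markov property. We do not treat unknown observation laws, changes during an episode, or hard query budgets. Theorem 4 uses a large constructed state space and says nothing against exact solutions of small models.

## 7 CONCLUSION

In finite separated models, charging for acquisition replaces DARP's rival states by rival paths. Charging for validation then truncates each transition exponent at the lifetime exponent. No safe policy has a smaller leading cost, and at polynomial lifetimes one policy attains it for every change model.

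## A COMPLETE PROOFS OF THE COST THEOREMS

### A.1 Proof of Proposition 1

The limit $\mu$ is stationary for $Q$. Take a feasible $(n+m)$-plan $x$. Its first $n$ steps form a feasible $n$-plan. For the remaining steps, put
$$y(h_{n:n+s})=\mathbb E_p[x(h_{0:n+s})\mid h_{n:n+s}].$$
Apply (2) to rivals that agree with the true path through time $n$. Their first $n$ terms vanish. Now average over $h_{0:n-1}$, whose conditional law depends only on $h_n$ by the Markov property. This shows that $y$ is a feasible $m$-plan. Hence $U_{n+m}\ge U_n+U_m$, and Fekete's lemma gives $\mathcal V=\sup_nU_n/n\le R$.

Conversely, follow an optimal $n$-plan, allocate $\rho\mathbf1$ at step $n+1$, and then follow an optimal $m$-plan from $h_{n+1}$. The first plan handles constraints with $t\le n$. For larger $t$, a rival with $j_{n+1}\ne h_{n+1}$ is excluded at step $n+1$, and any other rival is excluded by the second plan. So $U_{n+1+m}\le U_n+R+U_m$. Iterating gives the upper bound. ∎

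### A.2 Proof of Theorem 1

We may assume finite expected cost. Fix $n$, and draw $t_0$ uniformly from $\{1,\dots,T-n\}$, independently of everything else. Let $H_s$ be the state in episode $t_0+s$, and let $X_s$ be that episode's vector of protocol counts. For typical paths and small $\delta$, define
$$x_\delta(h_{0:s})=L^{-1}\,\mathbb E[X_s\mid H_{0:s}=h_{0:s}].$$
By causality and the Markov property, conditioning also on later states leaves this mean unchanged. For $t\le n$, Bayes-correctness bounds the error probability in episode $t_0+t$ by $\delta T/(T-n)\le2\delta$.

**Rival paths.** Take $h_{0:t}$ and $j_{0:t}$ as in (2), and let $W=\sum_sw(j_{s-1},j_s)$. Suppose $W<1$.

Let $\mathbb P$ and $\mathbb P'$ be the laws of $t_0$ and the transcript through episode $t_0+t$, given $H_{0:t}=h_{0:t}$ and $H_{0:t}=j_{0:t}$ respectively. By stationarity, $t_0$ is uniform under both. Since $j_0=h_0$, the Markov property gives the transcript through episode $t_0$ the same law under both. The chain rule for stopped adaptive experiments therefore yields
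$$D_{\rm KL}(\mathbb P\|\mathbb P')=L\sum_{s=1}^tx_\delta(h_{0:s})\cdot D(h_s,j_s).$$

Let $F$ be the event that episode $t_0+t$ outputs $a(h_t)$. The two conditioning events have probabilities $p(h_{0:t})+o(1)$ and $\delta^{W+o(1)}$. Hence
$$\mathbb P(F)=1-O(\delta),\qquad \mathbb P'(F)\le\delta^{1-W+o(1)}.$$
Data processing gives $D_{\rm KL}(\mathbb P\|\mathbb P')\ge\mathbb P(F)\log(1/\mathbb P'(F))-\log2$. Thus
$$W+\sum_{s=1}^tx_\delta(h_{0:s})\cdot D(h_s,j_s)\ge1-o(1).\tag{6}$$
This is trivial when $W\ge1$.

**One unannounced change.** Suppose the policy is safe and $\tau<1$. Redefine $\mathbb P'$ by drawing $t_0$ and all states before episode $t_0+t$ as under $\mathbb P$, and then using state $j_t$ in that episode.

On every deterministic sequence, any single episode has error probability at most $\delta T$. Averaging gives $\mathbb P'(F)\le\delta^{1-\tau+o(1)}$. The two laws differ only in the last episode, so the same argument gives
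$$x_\delta(h_{0:t})\cdot D(h_t,j_t)\ge1-\tau-o(1).\tag{7}$$
This is trivial when $\tau=1$.

If no transition of the rival has $w>\tau$, then (6) is its constraint for $w\wedge\tau$, up to $o(1)$. Otherwise its truncated weight is at least $\tau$, and (7) supplies that constraint.

**Cost.** Take $v=w$ in case (a) and $v=w\wedge\tau$ in case (b). There are finitely many constraints. By separation, adding $o(1)\mathbf 1$ to each allocation makes $x_\delta$ a $v$-feasible plan. Typical path probabilities converge to positive limits, so
$$\frac{nT}{T-n}\,\bar C\ \ge\ \mathbb E\sum_{s=1}^nc\cdot X_s\ \ge\ L\,(U_n(v)-o(1)).$$
Let $\delta\to0$ and then $n\to\infty$. ∎

### A.3 Proof of Theorem 2: safety

Under a state $j\ne h$, the likelihood ratio of $h$ to $j$ has mean one. Markov's inequality gives
$$\Pr\nolimits_j(\text{the check of }h\text{ with allocation }y\text{ passes})\le\delta^{y\cdot D(h,j)+2\eta}.\tag{8}$$

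Consider one epoch of an admissible routine, with states chosen adaptively. Call an episode a *$(z,j)$-visit* if it reaches step 3 with label history $z$ and true state $j$. Condition on the past and the current state. By (4) and (8), a visit outputs a wrong action in step 3 with probability at most
$$\delta^{1-\kappa(z,j)+2\eta}.\tag{9}$$

Suppose $\kappa(z,j)>0$. A correct pilot then forces an audit, and a correct audit increments $N(z,j)$. By (5), each visit increments this counter with conditional probability at least $1/2$. The counter never exceeds $b(z,j)$, so the expected number of visits is at most $2b(z,j)$. By (9), these visits contribute at most $2\ell\delta^{1+\eta}$ expected errors in step 3.

Visits with zero credit contribute at most $\ell\delta^{1+2\eta}$ such errors in total. Audits contribute at most $\ell\delta^2$. The expected number of errors in the epoch is therefore at most
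$$\ell\delta\,(\delta+\delta^{2\eta}+2Z\delta^\eta)\le\ell\delta.$$
This holds conditionally on any earlier epochs, and it also holds for "always audit." Summing over epochs and remaining episodes proves safety.

### A.4 Proof of Theorem 2: the cost of one routine

Fix a change model, $n$, and a rational $\eta\in(0,1)$. Put $v=w\wedge\tau$. Take an optimal $v$-feasible $n$-plan with coordinates at most $\rho$. Round each coordinate up by at most $\eta$ to a rational in $[0,\rho]$, and assign $\rho\mathbf1$ to all atypical paths. This defines a routine that does not depend on $\delta$.

**Its credits are justified.** Let $z=h_{0:s-1}$. Every path $j_{0:s}$ with $j_0=h_0$ and $j_s=j$ satisfies
$$\kappa(z,j)\le\sum_{i=1}^sv(j_{i-1},j_i)+\sum_{i=1}^{s-1}x(h_{0:i})\cdot D(h_i,j_i).\tag{10}$$
Indeed, a term of (4) with $zh$ typical is bounded using (2), and a term with $zh$ atypical is zero.

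If $z$ is atypical, all its credits vanish. If $z$ is typical, taking $j_{0:s}=zj$ in (10) gives $\kappa(z,j)\le v(h_{s-1},j)$. Hence
$$\kappa(z,j)\le\tau\ \text{ always},\qquad \kappa(z,j)=0\ \text{ if }zj\text{ is typical}.\tag{11}$$

**Its quotas are rarely reached.** Under the chain, consider position $s$ of a block whose positions are $0,\dots,n$. A $(z,j)$-visit requires that the opening audit returned $h_0$ and that checks of $h_1,\dots,h_{s-1}$ passed. Condition on the true path and apply (8) at each position where label and state differ. This gives
$$\Pr((z,j)\text{-visit})\le\delta^2+\sum_{\substack{j_{0:s}\\ j_0=h_0,\ j_s=j}}\ \prod_{i=1}^sQ_\delta(j_{i-1},j_i)\prod_{i=1}^{s-1}\delta^{x(h_{0:i})\cdot D(h_i,j_i)}\le\delta^{\kappa(z,j)-o(1)}.\tag{12}$$
The last step uses (10) and the entrywise bound $Q_\delta\le\delta^{v-o(1)}$.

The counter $N(z,j)$ increases only at a $(z,j)$-visit or through an audit error. Its final expectation is thus at most $\ell\delta^{\kappa(z,j)-o(1)}$.

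Since $\ell\ge\delta^{-\tau+o(1)}$, (11) gives $\ell\delta^{\kappa(z,j)-\eta}\to\infty$. So $b(z,j)$ is eventually at least half this quantity. This is the step that needs truncation at $\tau$. By Markov's inequality, the probability that any quota is reached in the epoch is at most $2Z\delta^{\eta-o(1)}=o(1)$.

**Its cost follows the plan.** When the checked state is true, each log likelihood ratio has mean at least $\eta L$ above its threshold. It is a sum of $O(L)$ bounded independent terms, so the check passes with probability $1-o(1)$.

In any given full block, the following therefore hold together with probability $1-o(1)$:

- no quota is reached;
- the true path is typical;
- the opening audit and all pilots are correct;
- every later episode passes its check, which is run because of (11).

On this event the block costs at most $L\,[B+\sum_sc\cdot x(h_{0:s})+3n\eta R+o(1)]$. Otherwise it costs at most $(n+1)BL$. An incomplete final block is negligible because $\ell\to\infty$. Including the rounding, the expected cost per episode divided by $L$ is at most
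$$\frac{U_n(v)+B}{n+1}+4\eta R+o(1)\le\mathcal V(v)+\frac B{n+1}+4\eta R+o(1).\tag{13}$$

### A.5 Proof of Theorem 2: completion

**Part (b).** For any fixed table of losses in $[0,1]$ with $G$ rounds and $k$ arms, suitably tuned Exp3 has expected regret at most $2.63\sqrt{Gk\log k}$ (Auer et al., 2002, Corollary 3.2).

Under a change model the states do not react to the policy, and routines restart in each epoch. We may therefore generate the state sequence, and a run of every arm on every epoch, in advance. The regret bound applies conditionally on this table. With $G=\lceil L\rceil$ and $k\le\sqrt L+1$, it is $o(G)$.

The routine of Appendix A.4 is an arm for all small $\delta$. By stationarity, (13) bounds its cost in every epoch. The remaining episodes cost $O(L^2)=o(T)$ in total. Hence the policy satisfies
$$\limsup\bar C/L\le\mathcal V(w\wedge\tau)+B/(n+1)+4\eta R.$$
The policy does not depend on $n$ or $\eta$. Let $n\to\infty$ and $\eta\to0$, and apply Theorem 1(b).

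**Part (a).** Use the routine of Appendix A.4 with $v=w\wedge1$, without quotas, for the whole lifetime. The derivation of (12) did not involve the quotas or the epoch length, and (13) still holds. Multiplying (9) by (12) bounds each episode's error probability by $\delta^2+Z\delta^{1+2\eta-o(1)}$. This is at most $\delta$ for small $\delta$.

For each integer $k$ we thus have a routine that is Bayes-correct, with $\bar C/L\le\mathcal V(w)+1/k$, whenever $\delta\le\delta_k$. Choose $\delta_k\downarrow0$, use the $k$th routine on $(\delta_{k+1},\delta_k]$, and always audit for larger $\delta$. Theorem 1(a) gives the matching lower limit. ∎

## B EXACT COEFFICIENTS

### B.1 Proof of Theorem 3

Truncation preserves the triangle inequality, so $v=w\wedge\tau$ satisfies it. Since $\mu$ is stationary, a typical path stays in one recurrent class of $Q$. Any two states of this class, equal or not, are joined by a nonempty path of weight zero. So $v$ vanishes between them, and their rows $v(h,\cdot)$ coincide. It follows that
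$$U_1(v)=\sum_{h_0,h_1}p(h_0,h_1)V_{h_1}(v(h_0,\cdot))=\sum_h\mu(h)V_h(v(h,\cdot)).$$

Every rival in (2) has total weight at least $v(h_0,j_t)=v(h_t,j_t)$. Using a minimizer of $V_{h_s}(v(h_s,\cdot))$ at each step is therefore feasible. Thus $U_n\le nU_1$, and Proposition 1 gives $\mathcal V=U_1$.

In the example, $w=\beta\mathbf1\{g\ne g'\}+\alpha\mathbf1\{r\ne r'\}$ satisfies the triangle inequality. Put $b_1=1-\min\{\beta,\tau\}$ and $b_2=1-\min\{\alpha+\beta,\tau\}\le b_1$. Parity and confirmation detect a flip of $g$ alone. Calibration and confirmation detect a flip of both bits. At every state,
$$dV_h=\min_{y\ge0}\big\{[b_1-y]_++M[b_2-y]_++Ky\big\}.$$
The objective is linear on $[0,b_2]$ and nondecreasing afterward. Its minimum is $b_1+b_2\min\{M,K-1\}$, which is (3). ∎

### B.2 Proof of Proposition 2

Take states $0,1,2$ with $a(0)=a(1)\ne a(2)$. Set $Q_\delta(0,1)=Q_\delta(1,2)=\delta^{1/4}$, and send all remaining transition mass to $0$. Test 1 reads $\mathbf1\{h=1\}$ at cost $1$. Test 2 reads $\mathbf1\{h=2\}$ at cost $M$. Both have divergence $d$ between opposite bits.

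Only the all-zero paths are typical. Let $y_t$ and $z_t$ be $d$ times the allocations to tests 1 and 2. Rivals that leave the true path by $0\to2$ and by $0\to1\to2$ impose
$$z_t\ge1-\tau,\qquad y_{t-1}+z_t\ge\tfrac12\quad(t\ge2).$$
Hence
$$y_{t-1}+Mz_t\ge\max\{\tfrac12,1-\tau\}+(M-1)(1-\tau)=M(1-\tau)+[\tau-\tfrac12]_+.$$

The plan $z_t=1-\tau$, $y_t=[\tau-\frac12]_+$ attains this value. It excludes every rival of weight at least $\tau$. Any lighter rival has no truncated transition, so it ends with $0\to1\to2$, has weight at least $1/2$, and is also excluded. This proves the formula, and $\mathcal V(w)=1/(2d)$.

At state $0$, program (1) has a single constraint, against state $2$. Test 1 contributes nothing to it. If a Bayes-correct policy uses test 1 only $o(L)$ times per episode on average, then $y_t=o(1)$ in its plan $x_\delta$. Inequality (6) forces $z_t\ge\frac12-o(1)$ for $t\ge2$. The cost step of Appendix A.2 then gives $\liminf\bar C/L\ge M/(2d)$. ∎

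## C PROOF OF THEOREM 4

We use Theorem 1(a) of Rote (2025), in column convention. *Given rational column-stochastic $7\times7$ matrices $A_1,\dots,A_4$ and a rational probability vector $q$, it is undecidable whether*
$$(A_{u_m}\cdots A_{u_1}q)(1)\le\tfrac17\quad\text{for all }m\ge0\text{ and }u_1,\dots,u_m\in\{1,\dots,4\}.\tag{14}$$
Add the reset matrix $A_0=q\mathbf1^\top$.

**The fixed chain.** A state is $(u,f,y,y^+)$. Here $u\in\{0,\dots,4\}$, $f$ is a bit, and $y,y^+$ are bit arrays indexed by $\{0,\dots,4\}\times\{1,\dots,7\}$. A transition copies $y^+$ into $y$ and redraws $(u,f,y^+)$ uniformly. The uniform law is stationary, and states two steps apart are independent. The action is $(u,f,y_{u,1},\dots,y_{u,7})$. The weight $v=w\wedge\tau$ is $0$ on possible transitions and $\tau$ elsewhere.

**The protocols.** Choose a positive integer $N$ for which all the counts below are integers. For all $k$ and $e$, protocol $i\in\{1,\dots,7\}$ reads:

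- the indicator $\mathbf1\{u=k\}$, $N/2$ times;
- the bit $y_{k,e}$, $N(1-\tau+\tau\mathbf1\{e=i\})$ times;
- the bit $y^+_{k,e}$, $N\tau(1-A_k(e,i))$ times.

If $i\ne1$, it also reads $f$ exactly $7N/6$ times. Protocol $0$ reads each bit of $y^+$ once. Together these protocols satisfy separation.

Scale a plan by $Nd$. Write $\xi_t\in\mathbb R_+^7$ for its scaled allocations to protocols $1,\dots,7$ at step $t$, and $\zeta_t$ for protocol $0$. Put $s_t=\mathbf1^\top\xi_t$.

**The constraints.** We claim that a plan is $v$-feasible exactly when, along every typical path,
$$s_t\ge1,\qquad s_t-\xi_t(1)\ge\tfrac67,\tag{15}$$
and, for $t\ge2$ and every $e$,
$$(1-\tau)s_t+\tau\big[\xi_t(e)+s_{t-1}-(A_{u_t}\xi_{t-1})(e)\big]+\zeta_{t-1}/N\ge1.\tag{16}$$

These are instances of (2) for three rivals of weight zero. The first changes only $u_t$, which flips two indicators. The second flips only $f_t$. The third flips entry $(u_t,e)$ of both $y^+_{t-1}$ and $y_t$.

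Conversely, assume (15) and (16), and take any rival in (2). If it differs in $u_t$ or $f_t$, then (15) excludes it. Otherwise it differs in some entry $(u_t,e)$ of $y_t$. There are two cases.

- If its weight is positive, that weight is at least $\tau$. Step $t$ supplies the remaining $1-\tau$, because $s_t\ge1$.
- If its weight is zero, it also differs in that entry of $y^+_{t-1}$. Then $t\ge2$, since $j_0=h_0$, and (16) excludes it.

Further differences only add divergence. This proves the claim. In particular, $Nd\,U_n\ge n$ for every $n$.

**If (14) holds, then $d\mathcal V\le1/N$.** Set $\zeta_t=0$, $\xi_1=q$, and $\xi_t=A_{u_t}\xi_{t-1}$ for $t\ge2$. Each $\xi_t$ is a probability vector of the form appearing in (14), because $A_0$ restarts the product at $q$. So (15) holds, and (16) holds with equality. The scaled cost is one per step.

**If $d\mathcal V\le1/N$, then (14) holds.** Proposition 1 gives $Nd\,U_n\le n$ for every $n$. By (15), an optimal $n$-plan must have $s_t=1$ and $\zeta_t=0$ along every typical path. Since $\tau>0$, (16) becomes $\xi_t\ge A_{u_t}\xi_{t-1}$ coordinatewise. Both sides sum to one, so they are equal.

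Given a word of length $m$, take $n=m+2$ and a typical path whose letters from step $2$ onward are $0$ followed by that word. Then $\xi_2=q$, and $\xi_n$ is the vector in (14) for that word. By (15), its first coordinate is at most $1/7$.

The protocols and $\lambda=1/N$ are computable from the automaton, and $d\,\mathcal V(w\wedge\tau)\le\lambda$ holds exactly when (14) does. ∎
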